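\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bX}{\mb{X}}\newcommand{\bY}{\mb{Y}}\newcommand{\bC}{\mb{C}}
\newcommand{\bA}{\mb{A}}\newcommand{\bB}{\mb{B}}\newcommand{\bW}{\mb{W}}
\newcommand{\bS}{\mb{S}}\newcommand{\bV}{\mb{V}}\newcommand{\bU}{\mb{U}}
\newcommand{\XX}{\mathbb{X}}\newcommand{\HH}{\mathbb{H}}\newcommand{\TT}{\mathbb{T}}
\newcommand{\PAM}{\XX_{\mathrm{PAM}}}
\newcommand{\ICM}{\mathsf{I}^{\mathrm{CM}}}\newcommand{\IBI}{\mathsf{I}^{\mathrm{BI}}}
\newcommand{\E}{\mathrm{E}}\newcommand{\e}{\mathrm{e}}
\newcommand{\op}{o_{\mathrm{p}}}\newcommand{\Op}{O_{\mathrm{p}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\title{Asymptotically Lossless Multidimensional Labelings for BICM at High Rates}
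\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of bit-interleaved coded modulation (BICM) with respect to coded modulation (CM) is analyzed for equally likely symbols and asymptotically high rates, where the input alphabet grows together with the signal-to-noise ratio (SNR). The binary labeling may be multidimensional and may depend on the SNR. For $M$-ary pulse amplitude modulation (PAM) on the additive white Gaussian noise (AWGN) channel at any fixed code rate in $(0,1)$, the binary reflected Gray code leaves an SNR gap that does not vanish as $M\to\infty$. Numerically, it is 1.13~dB. It is shown that relabeling removes this gap. An explicit labeling of $N$ PAM symbols, built from a Hamming code, asymptotically loses at most $\log_2\e$ bits in total, for every $N$. This also holds for fading and square multiple-antenna channels under two moment conditions. Conversely, on the AWGN channel at a fixed code rate, every labeling asymptotically loses at least a universal constant. The least SNR gap in $N$ dimensions is therefore of order $1/N$, and at most $8.69/N$~dB. If $N$ grows polynomially with $\log M$, the gap is $O((\log M)^{-2/3})$~dB. Finally, for arbitrary input alphabets of a given dimension, the loss per symbol under the best labeling of long blocks tends to zero as the CM capacity grows, uniformly over the alphabets. This is in contrast to low rates, where only linear projections of a hypercube reach the Shannon limit.
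\end{abstract}

\section{Introduction}

Shannon's formula for the additive white Gaussian noise (AWGN) channel \cite{Shannon} says that the achievable rate grows without bound with the signal-to-noise ratio (SNR). To follow this growth, a system needs ever larger input alphabets and a way of combining them with a code. Trellis-coded modulation \cite{Ungerboeck} and multilevel coding \cite{Imai} were the first such coded modulation (CM) schemes. Most systems now use bit-interleaved coded modulation (BICM) \cite{Zehavi,Caire}, in which the receiver treats the bits of a symbol separately. The BICM capacity is therefore at most the CM capacity, and the difference depends on the binary labeling.

Caire \emph{et al.} conjectured that Gray labelings are the best \cite{Caire}. This is false at low SNR \cite{Stierstorfer}. Agrell and Alvarado \cite{AA} settled the case of asymptotically low rates: with equally likely symbols, BICM reaches the Shannon limit exactly when the constellation is a linear projection of a hypercube. They left open the dual problem for asymptotically high rates. Alvarado \emph{et al.} \cite{ABAK} later proved that Gray codes are optimal for a \emph{fixed} one-dimensional alphabet as the SNR tends to infinity. In that limit, the rate stays bounded and the code rate tends to one. Multidimensional alphabets are usually labeled by products of Gray codes or by numerical search \cite{AA4D}. On multiple-antenna channels, the loss with Gray labeling is known to be significant \cite{Fertl,Studer}.

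In this paper, we let the rate itself tend to infinity, with equally likely symbols and a labeling chosen for the SNR. We know of no earlier result on the best labelings in this regime. For $M$-ary pulse amplitude modulation (PAM) on the AWGN channel, at any fixed code rate in $(0,1)$ and as $M\to\infty$, the binary reflected Gray code (BRGC) has a nonvanishing SNR gap (Theorem~\ref{th:gray}). We prove that the least gap for labelings of $N$ symbols is of order $1/N$ (Theorems~\ref{th:hgc} and~\ref{th:converse}). Gray labeling is thus asymptotically suboptimal at every such code rate. The gap can be made to decay as a power of $\log M$ (Theorem~\ref{th:fast}). We also show that no structure is required of the alphabet. In any given dimension, and under two moment conditions on the fading, the loss per symbol under the best labeling of long blocks tends to zero as the CM capacity grows (Theorem~\ref{th:all}). All these results are asymptotic, and we claim no gain for the alphabet sizes in current use.

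The constructions rest on one observation. At high rates, most bits of a label are almost error-free, and they can be used to remove the dependence between the few uncertain ones. The mapping that does so is related to matrix embedding in steganography \cite{Westfeld} and to trellis shaping \cite{Forney}. It lets uniform bits imitate the dependent bit levels of B\"ocherer \cite{Bocherer}. The converse exchanges bits between independent samples of the posterior, in the spirit of direct sum tests \cite{Dinur}.

\section{Preliminaries}

\subsection{Notation Convention}

Boldface letters are row vectors, blackboard bold letters are matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Products of binary vectors and matrices are taken modulo 2, and $\oplus$ is addition modulo 2. We write $\log$ for $\log_2$ and measure information in bits. The expectation of $V$ restricted to an event $\mc{E}$ is $\E[V;\mc{E}]$, and TV stands for total variation. The binary entropy function satisfies
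\begin{align}\label{h2}
h_2(p)\le 2\sqrt{p},\qquad h_2(p)\le p\log(\e/p).
\end{align}

\subsection{Input Alphabets and Binary Labelings}

An \emph{input alphabet} $\XX$ is a list of $M=2^m$ points in $\mathbb{R}^N$, which are always used with equal probabilities. A \emph{binary labeling} is a bijection between this list and $\{0,1\}^m$. The alphabet of all blocks of $\ell$ symbols is $\XX^{\otimes\ell}$. A labeling of it has $\ell m$ bits and adds no redundancy.

The $M$-PAM alphabet $\PAM$ consists of the midpoints of the $M$ equal subintervals of $[-L/2,L/2]$. Its spacing is $d=L/M$. Square quadrature amplitude modulation (QAM) is $\PAM^{\otimes2}$.

We denote the BRGC label of a PAM symbol by $[G_1,\ldots,G_m]$, most significant bit first. The bit $G_k$ is a square wave with half-period $2^{1-k}L$. It is even about $\pm L/2$ and switches at $2^{k-1}$ points of the interval. The first $k$ bits identify one of $2^k$ equal subintervals.

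\subsection{System Model}

We consider the memoryless channel
\begin{align}\label{channel}
\bY=\bX\HH+\mb{Z},
\end{align}
where $\mb{Z}$ is standard Gaussian and $\HH$ is a random invertible $N\times N$ matrix known at the receiver. The variables $\bX$, $\HH$, and $\mb{Z}$ are independent. The SNR is set by scaling the alphabet, so for a given $M$-PAM it is proportional to $L^2$. We assume that, for some $\kappa<\infty$,
\begin{align}\label{kappa}
\E\|\HH\|^2\le\kappa,\qquad \E\|\HH^{-1}\|^{1/2}\le\kappa.
\end{align}
The AWGN channel is the case where $\HH$ is the identity. Rayleigh and Nakagami fading also satisfy \eqref{kappa}, as do square matrices with i.i.d.\ Gaussian entries. In entropies and mutual informations, $\bY$ stands for the pair $(\bY,\HH)$.

Suppose that $Q$ is a function of $\bX$ that confines $\bX$ to a cube of side $\delta$. Bounding the mutual information by the divergence from the output caused by the center of the cube gives
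\begin{align}\label{fine}
I(\bX;\bY|Q)\le\frac{\log\e}{2}\cdot\frac{N\delta^2}{4}\,\E\|\HH\|^2\le\kappa N\delta^2.
\end{align}

\subsection{The BICM Loss and the SNR Gap}

For any binary random vector $\bC$, let $\Sigma(\bC)\triangleq\sum_kH(C_k|\bY)$. If $\bC$ is the label of $\bX$, the CM and BICM capacities are
\begin{align*}
\ICM\triangleq I(\bX;\bY),\qquad \IBI\triangleq\sum_{k=1}^mI(C_k;\bY)=m-\Sigma(\bC),
\end{align*}
as in \cite{Caire,AA}.\footnote{Bit-wise metrics can support rates above $\IBI$ with other code ensembles \cite{Martinez}. Our converse concerns $\IBI$ only.} The \emph{BICM loss} is
\begin{align}\label{loss}
\Lambda\triangleq\ICM-\IBI=\Sigma(\bC)-H(\bX|\bY)=\E\, D\Bigl(P_{\bC|\bY}\,\Big\|\prod_kP_{C_k|\bY}\Bigr).
\end{align}
Its minimum over all labelings of $\XX$ is denoted by $\Lambda^*(\XX)$.

Consider $\PAM^{\otimes N}$ on the AWGN channel and a \emph{code rate} $R\in(0,1)$. Let $L^{\mathrm{CM}}$ and $L^{\mathrm{BI}}$ be the least values of $L$ at which $\ICM$ and $\IBI$ reach $RNm$. The \emph{SNR gap} is $\Delta\triangleq20\log_{10}(L^{\mathrm{BI}}/L^{\mathrm{CM}})$~dB, and its minimum over all labelings is $\Delta_N^*$.

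\section{The BRGC at High Rates}

We begin with two estimates for PAM.

\begin{lemma}[CM capacity of PAM]\label{le:cm}
On the AWGN channel, the output density $p$ of $\PAM$ satisfies
\begin{align}\label{flat}
\bigl|Lp(y)-\Pr\{|y+Z|\le L/2\}\bigr|\le d,
\end{align}
and $-2d\le\ICM-\log(L/\sqrt{2\pi\e})\le4/L$.
\end{lemma}
\begin{IEEEproof}
The quantity $Lp(y)$ is a Riemann sum with step $d$ for the Gaussian density, whose variation is less than one. This gives \eqref{flat}, so the differential entropy satisfies $h(Y)\ge\log L-\log(1+d)$. For the upper bound, we compare $p$ with the density $\e^{-(|y|-L/2)_+}/(L+2)$. By convexity,
\begin{align*}
\E(|Y|-L/2)_+=\frac2M\sum_{i=1}^M\E\bigl(Z-(i-\tfrac12)d\bigr)_+\le\frac2L\int_0^\infty\E(Z-t)_+\,dt=\frac1{2L}.
\end{align*}
Hence $h(Y)\le\log(L+2)+(\log\e)/(2L)\le\log L+4/L$.
\end{IEEEproof}

It follows that $\log L^{\mathrm{CM}}=Rm+\log\sqrt{2\pi\e}+o(1)$. Moreover, as long as $L^{\mathrm{BI}}/L^{\mathrm{CM}}$ is bounded,
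\begin{align}\label{gap}
\Delta=(20\log_{10}2)\,\Lambda/N+o(1),
\end{align}
where $\Lambda$ is evaluated at $L^{\mathrm{BI}}$. Both $o(1)$ terms are exponentially small in $m$.

\begin{lemma}[Reliability of the BRGC bits]\label{le:bits}
For $\PAM$ and any $\sigma>0$, $H(G_k|X+\sigma Z)\le5\cdot2^k\sigma/L$.
\end{lemma}
\begin{IEEEproof}
Let $s(y)$ be the distance from $y$ to the nearest switching point of $G_k$, with a sign given by the value of the bit. This function is 1-Lipschitz. Using $s(y)/\sigma$ as a mismatched log-likelihood ratio, we obtain
\begin{align*}
H(G_k|X+\sigma Z)\le\E\log\bigl(1+\e^{|Z|-|s(X)|/\sigma}\bigr)\le2\sqrt{\e}\,\log\e\cdot\E\,\e^{-|s(X)|/\sigma}.
\end{align*}
Each of the $2^{k-1}$ switching points contributes at most $\frac2M\sum_{i\ge1}\e^{-(i-1/2)d/\sigma}\le2\sigma/L$ to the last expectation.
\end{IEEEproof}

A square wave with half-period $\tau$, whose uniformly distributed phase is observed in unit Gaussian noise, carries the information
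\begin{align}\label{iota}
\iota(\tau)\triangleq1-\int_0^1h_2\biggl(\frac12+\frac2\pi\sum_{n=1,3,\ldots}\frac{\e^{-\pi^2n^2/(2\tau^2)}}{n}\sin\pi nt\biggr)dt.
\end{align}
We have $\iota(\tau)=O(\tau)$ for small $\tau$ by \eqref{iota}, and $1-\iota(\tau)=O(1/\tau)$ by the proof of Lemma~\ref{le:bits}. Therefore,
\begin{align}\label{gamma}
\gamma(L)\triangleq\log\frac{L}{\sqrt{2\pi\e}}-\sum_{j\le0}\iota(2^jL)+\sum_{j>0}\bigl(1-\iota(2^jL)\bigr)
\end{align}
is well defined. It satisfies $\gamma(2L)=\gamma(L)$ and is bounded.

\begin{theorem}[Loss of the BRGC]\label{th:gray}
On the AWGN channel, if $m\to\infty$ and $(\log L)/m\to R\in(0,1)$, then the loss of $\PAM$ with the BRGC is $\gamma(L)+o(1)$.
\end{theorem}
\begin{IEEEproof}
We make the input uniform on its subinterval of length $d$, and we fold the output into $[-L/2,L/2]$ by reflections at the ends. This changes the law of $(G_k,Y)$ by at most $\epsilon=d+1/L$ in TV. Since $G_k$ is even about $\pm L/2$, the new mutual information is exactly $\iota(2^{1-k}L)$. By \cite[Lemma~2]{Winter}, such a perturbation changes the conditional entropy of a bit by at most $2\epsilon+(1+\epsilon)h_2(\epsilon/(1+\epsilon))=O(\sqrt\epsilon)$. As $m\sqrt\epsilon\to0$, we get $\IBI=\sum_{j\le0}\iota(2^jL)+o(1)$. The last sum in \eqref{gamma} is $O(1/L)$, and Lemma~\ref{le:cm} gives the result.
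\end{IEEEproof}

Theorem~\ref{th:converse} below shows that $\gamma$ is bounded away from zero. With the BRGC in each of $N$ dimensions, the loss thus grows linearly with $N$.

\section{Labelings for PAM and QAM in $N$ Dimensions}

\subsection{Host Bits}

Suppose that a label has some reliable bits $\bB$, which we call \emph{hosts}, and some uncertain bits $\bW$. We represent $\bW$ by a longer pattern $\bA$ whose bits are nearly independent given $\bY$, and we add this pattern to the hosts.

\begin{lemma}[Hosting]\label{le:host}
Let $[\bB,\bW,\bS]$ be a uniformly distributed binary vector, where $\bB$ has $b$ bits and $\bW$ has $r$ bits. Let $\bA\in\{0,1\}^b$ be such that $\bB$ is independent of $(\bA,\bW,\bS)$. Let $\TT$ be a binary $b\times r$ matrix and $\epsilon=\Pr\{\bW\ne\bA\TT\}$. Then
\begin{align}\label{hostmap}
\bC\triangleq[\,\bB\oplus\bA,\ \bW\oplus(\bB\oplus\bA)\TT,\ \bS\,]
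\end{align}
is uniformly distributed, and
\begin{align*}
\Sigma(\bC)\le\Sigma(\bA)+(r+1)\Sigma(\bB)+\Sigma(\bS)+2r\sqrt\epsilon.
\end{align*}
\end{lemma}
\begin{IEEEproof}
The vector $[\bB\oplus\bA,\bW,\bS]$ is uniform, and $\bC$ is its image under an invertible linear map. The conditional entropy of a sum of bits is at most the sum of their conditional entropies. The first part of $\bC$ therefore contributes at most $\Sigma(\bB)+\Sigma(\bA)$. The second part equals $\bB\TT\oplus(\bW\oplus\bA\TT)$, so by \eqref{h2} each of its $r$ bits contributes at most $\Sigma(\bB)+2\sqrt\epsilon$.
\end{IEEEproof}

The simplest choice comes from the Hamming code. Let $b=2^r-1$, let the rows of $\TT$ be all nonzero $r$-bit vectors, and let $A_j=1$ if and only if $\bW$ equals row $j$. We call \eqref{hostmap} with this choice the \emph{Hamming map}.

\begin{corollary}[The Hamming map]\label{co:ham}
The Hamming map is a bijection, and
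\begin{align*}
\Sigma(\bC)\le H(\bW|\bY)+\log\e+(r+1)\Sigma(\bB)+\Sigma(\bS).
\end{align*}
\end{corollary}
\begin{IEEEproof}
From $\bC$ we recover $\bW$, then $\bA$, and then $\bB$. Since $\bA\TT=\bW$, we have $\epsilon=0$. The probabilities $\Pr\{A_j=1|\bY\}$ are the posterior probabilities of distinct values of $\bW$, so \eqref{h2} gives $\Sigma(\bA)\le H(\bW|\bY)+\log\e$.
\end{IEEEproof}

With enough reliable hosts, any group of bits can thus be treated as one nonbinary symbol at a cost of $\log\e$ bits, regardless of its size.

\subsection{The Hamming--Gray Code}

Let $a$ and $w$ be positive integers with $a+w\le m$ and $2^{Nw}\le Na+1$. We define the \emph{Hamming--Gray code} (HGC) for $\PAM^{\otimes N}$ in three steps.
\begin{itemize}
\item Label each coordinate by the BRGC.
\item Collect bits $1,\ldots,a$ of all coordinates in $\bV$, and bits $a+1,\ldots,a+w$ in $\bW$.
\item Apply the Hamming map with $r=Nw$, taking $2^r-1$ bits of $\bV$ as hosts and all bits outside $\bB$ and $\bW$ as $\bS$.
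\end{itemize}

\begin{example}[HGC for 64-QAM]
Let $N=2$, $m=3$, $a=2$, and $w=1$, and let the rows of $\TT$ be $01$, $10$, and $11$. The label is
\begin{align*}
[B_1\oplus A_1,\ B_2\oplus A_2,\ B_3\oplus A_3,\ B_2\oplus B_3,\ B_1\oplus B_3,\ S].
\end{align*}
The two least significant Gray bits decide which of the three hosts, if any, is inverted. This example only illustrates the mapping. The gain appears for much larger $N$ and $M$.
\end{example}

\begin{theorem}[Loss of the HGC]\label{th:hgc}
For $\PAM^{\otimes N}$ on any channel satisfying \eqref{channel}--\eqref{kappa}, the HGC has
\begin{align}\label{hgcbound}
\Lambda\le\log\e+8\kappa N(Nw+1)\sqrt{2^a/L}+\kappa N(L2^{-a-w})^2,
\end{align}
where the last term can be dropped if $a+w=m$. Consequently, if $N$ and $\kappa$ are fixed and $M,L\to\infty$ in any manner, then
\begin{align*}
\limsup\Lambda^*(\PAM^{\otimes N})\le\log\e.
\end{align*}
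\end{theorem}
\begin{IEEEproof}
Given $\HH$, each coordinate of $\bY\HH^{-1}$ is a PAM symbol in Gaussian noise with standard deviation at most $\|\HH^{-1}\|$. Lemma~\ref{le:bits} and $\min\{1,x\}\le\sqrt{x}$ give $H(G_k|\bY)\le\kappa\sqrt{5\cdot2^k/L}$. Hence $\Sigma(\bV)\le8\kappa N\sqrt{2^a/L}$.

Let $u=N(m-a-w)$ be the number of bits outside $\bV$ and $\bW$. By Corollary~\ref{co:ham} and the chain rule,
\begin{align*}
\Sigma(\bC)&\le H(\bW|\bY)+\log\e+(Nw+1)\Sigma(\bV)+u,\\
H(\bX|\bY)&\ge H(\bW|\bY)+H(\bX|\bV,\bW,\bY)=H(\bW|\bY)+u-I(\bX;\bY|\bV,\bW).
\end{align*}
The last mutual information is zero if $u=0$. Otherwise it is bounded by \eqref{fine} with $\delta=L2^{-a-w}$. Subtraction gives \eqref{hgcbound}.

For the limit, let $t=\min\{m,\lfloor\log L\rfloor\}$ and $v=\lfloor(\log t-1)/(2N)\rfloor$. Choose $a=t-v$ and $w=\min\{2v,m-a\}$. For large $t$, we have $2^{Nw}\le t/2\le a$ and $2^a/L\le2^{-v}$. If $a+w<m$, then $t=\lfloor\log L\rfloor$ and $L2^{-a-w}\le2^{1-v}$. Thus $\Lambda\le\log\e+O(v2^{-v/2})$, and $v\to\infty$.
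\end{IEEEproof}

The labeling does not depend on the law of $\HH$. In particular, the bound of $\log\e$ bits per transmitted vector holds for any number of antennas.

\subsection{A Converse}

The next theorem shows that the HGC is optimal up to a factor that does not depend on $N$.

\begin{theorem}[Least loss in $N$ dimensions]\label{th:converse}
There is an absolute constant $\lambda>0$ such that, on the AWGN channel and for every fixed $N$,
\begin{align*}
\liminf\Lambda^*(\PAM^{\otimes N})\ge\lambda\qquad\text{as $L\to\infty$ and $d\to0$.}
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

By Lemma~\ref{le:cm} and Theorem~\ref{th:hgc}, some labeling reaches the rate $RNm$ at $L=4L^{\mathrm{CM}}$ when $M$ is large. We can therefore apply \eqref{gap}, which gives the following result.

\begin{corollary}[Least SNR gap]\label{co:gap}
On the AWGN channel, for every $N$ and every code rate $R\in(0,1)$,
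\begin{align*}
\frac{6\lambda}{N}\le\liminf_{M\to\infty}\Delta_N^*\le\limsup_{M\to\infty}\Delta_N^*\le\frac{20\log_{10}\e}{N}<\frac{8.69}{N}\quad\text{dB}.
\end{align*}
\end{corollary}

Theorems~\ref{th:gray} and~\ref{th:converse} with $N=1$ give $\gamma\ge\lambda$. The BRGC therefore has an asymptotic gap of at least $6\lambda$~dB in every dimension, and it is suboptimal at every code rate in $(0,1)$ once $N$ is large enough.

\section{Asymptotically Lossless Labelings}

\subsection{Randomized Labels}

For the remaining results, it is convenient to draw labels at random. The first lemma turns a randomized label into a true labeling.

\begin{lemma}[Removing randomness]\label{le:birk}
Let $\XX$ have $2^m$ points. Let $\bC$ be generated from $\bX$ and independent randomness, and suppose that $\bC$ is uniform on $\{0,1\}^t$ with $t\le m$. Then some labeling of $\XX$ has $\IBI\ge t-\Sigma(\bC)$.
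\end{lemma}
\begin{IEEEproof}
Append $m-t$ independent uniform bits to $\bC$. The matrix $P_{\bX|\bC}$ is now doubly stochastic. Each $I(C_k;\bY)$ is a convex function of this matrix, because $P_{\bY|C_k}$ is linear in it. By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices. For one of them, $\sum_kI(C_k;\bY)$ is at least as large.
\end{IEEEproof}

The second lemma is a standard form of randomness extraction.

\begin{lemma}[Extraction]\label{le:ext}
Let $\bA\in\{0,1\}^b$, let $Q$ take finitely many values, and let $(\bA^\ell,Q^\ell)$ collect $\ell$ independent copies of $(\bA,Q)$. There exist an integer $r\ge0$ with
\begin{align*}
\ell H(\bA|Q)-3(b+3)\ell^{3/4}\le r\le\ell H(\bA|Q),
\end{align*}
a binary $\ell b\times r$ matrix $\TT$, and a vector $\bW$ generated from $(\bA^\ell,Q^\ell)$ and independent randomness, such that $\bW$ is uniform on $\{0,1\}^r$ given $Q^\ell$ and $\Pr\{\bW\ne\bA^\ell\TT\}\le2\ell^{-1/2}$.
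\end{lemma}
\begin{IEEEproof}
Since $\Pr\{-\log P(\bA|Q)>b+x\}\le2^{-x}$, the variance of $\log P(\bA|Q)$ is at most $(b+3)^2$. Let $s=(b+3)\ell^{3/4}$ and $k=\ell H(\bA|Q)-s$. By Chebyshev's inequality, $P(\bA^\ell|Q^\ell)\le2^{-k}$ except with probability $\ell^{-1/2}$. Take $r=\max\{0,\lfloor k-s\rfloor\}$. If $r=0$, there is nothing more to prove.

The leftover hash lemma \cite{HILL} applies to a measure of mass at most one whose atoms are at most $2^{-k}$. It states that the image of this measure under a uniformly random linear map to $r$ bits is within expected $\ell_1$ distance $2^{(r-k)/2}$ of the uniform measure of the same mass. Hence, for some $\TT$, the law of $\bA^\ell\TT$ given $Q^\ell$ is on average within $\ell^{-1/2}+2^{-s/2}\le2\ell^{-1/2}$ of uniform in TV. A maximal coupling for each value of $Q^\ell$ gives $\bW$.
\end{IEEEproof}

\subsection{Arbitrary Input Alphabets}

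\begin{theorem}[Arbitrary alphabets at high rates]\label{th:all}
For every $N$ and $\kappa$ there is a constant $K$ with the following property. Let $\XX$ be any input alphabet in $\mathbb{R}^N$, used on a channel satisfying \eqref{channel}--\eqref{kappa}, with CM capacity $\ICM\ge2$. Then, for some block length $\ell$,
\begin{align*}
\frac1\ell\Lambda^*(\XX^{\otimes\ell})\le K(\log\ICM)^{-1/9}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:all}.
\end{IEEEproof}

The bound depends on the size, the geometry, and the SNR only through the CM capacity. It covers phase shift keying (PSK), lattice constellations, and geometrically shaped alphabets, whether or not they have a Gray labeling. At low rates the situation is the opposite. A constant-energy alphabet with more than $2^N$ points in $N$ dimensions cannot reach the Shannon limit \cite{AA}, so no labeling of blocks of $M$-PSK symbols does so when $M>4$.

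\subsection{Faster Convergence for PAM}

The convergence in Theorems~\ref{th:hgc} and~\ref{th:all} is slow, because the Hamming map needs exponentially many hosts. For PAM, we can instead use a pattern whose Hamming weight gives the amplitude within a short segment. The amplitude is then locally a linear projection of a hypercube, which is the structure found at low rates in \cite{AA}.

\begin{theorem}[Polynomial convergence]\label{th:fast}
There is an absolute constant $K$ such that the following holds on the AWGN channel. If $\mu\triangleq\min\{\log L,\,m-\log L\}\ge K$, then for some $N\le\mu^8$,
\begin{align*}
\frac1N\Lambda^*(\PAM^{\otimes N})\le K\mu^{-2/3}.
\end{align*}
In particular, at every fixed code rate $R\in(0,1)$, $\Delta_N^*=O(m^{-2/3})$ for some $N\le m^8$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fast}.
\end{IEEEproof}

\section{Numerical Examples}

Numerical integration of \eqref{iota} gives $\gamma(L)\approx0.188$, $0.187$, $0.187$, and $0.188$ bits for $\log L=0$, $1/4$, $1/2$, and $3/4$, respectively. By \eqref{gap}, this corresponds to an SNR gap of about 1.13~dB. These values are not used in any proof.

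Table~\ref{tab} compares this gap with the bound of Corollary~\ref{co:gap}. The HGC is asymptotically better than the BRGC from $N=8$, that is, from four QAM symbols. The condition $2^{Nw}\le Na+1$ shows, however, that the alphabets needed to approach these bounds are far beyond practical sizes.

\begin{table}[h]
\caption{SNR gap in dB for $M$-PAM on the AWGN channel, at any fixed code rate in $(0,1)$, as $M\to\infty$.}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
 & $N=8$ & $N=16$ & $N=32$ & $N=64$\\
\hline
BRGC (numerical) & 1.13 & 1.13 & 1.13 & 1.13\\
HGC (upper bound) & 1.09 & 0.55 & 0.28 & 0.14\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

We studied binary labelings for BICM with equally likely symbols at asymptotically high rates. For PAM on the AWGN channel at a fixed code rate, the loss of the BRGC is proportional to the dimension $N$, whereas the loss of the best labeling lies between two absolute constants. For arbitrary alphabets of a given dimension, on channels satisfying \eqref{kappa}, labelings of long blocks make the loss per symbol vanish as the CM capacity grows.

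Several questions remain. We do not know whether the least loss for PAM tends to $\log\e$ as $N\to\infty$, or whether one labeling can be asymptotically lossless at all code rates simultaneously. The labelings in Theorems~\ref{th:all} and~\ref{th:fast} are not explicit, and their speeds of convergence are not claimed to be optimal. How much of the 1.13~dB can be recovered with moderate $M$ and $N$ is also open.

\appendices

\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}

We show that a small loss forces the likely transmitted points to be close to the vertices of a hyperrectangle, which is incompatible with a Gaussian posterior.

\subsection{A Lemma on Affine Functions}

The following lemma is a real-valued analog of the bivariate test in \cite{PS}.

\begin{lemma}\label{le:aff}
Let $\bC$ consist of independent bits, each equal to 1 with a probability in $[1/3,2/3]$. Let $\bU$ be a Gaussian vector independent of $\bC$. Suppose that $F(\mb{c},\mb{u})$ is affine in $\mb{u}$ for each $\mb{c}$, that $F'(\mb{c},\mb{u})$ is affine in $\mb{c}$ for each $\mb{u}$, and that $\Pr\{|F-F'|>\epsilon\}\le\epsilon^2$ with $0<\epsilon\le1/324$. Then there are a function $F_0$, affine in each argument separately, and a set $\mc{C}$ such that
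\begin{align*}
\Pr\{\bC\in\mc{C}\}\ge1-\epsilon,\qquad\E[(F-F_0)^2;\bC\in\mc{C}]\le2\epsilon^2.
\end{align*}
\end{lemma}
\begin{IEEEproof}
An affine function $V$ of $\bC$, or of $\bU$, is a constant plus a zero-mean variable with kurtosis at most 3. Hence $\E V^4\le9(\E V^2)^2$, and by the Cauchy--Schwarz inequality,
\begin{align}\label{small}
\E[V^2;\mc{A}]\le3\sqrt\epsilon\,\E V^2\qquad\text{whenever }\Pr\mc{A}\le\epsilon.
\end{align}
Let $\mc{E}=\{|F-F'|>\epsilon\}$. Let $\mc{C}$ and $\mc{U}$ be the sets of values of $\bC$ and of $\bU$ given which $\mc{E}$ has probability at most $\epsilon$. By Markov's inequality, each has probability at least $1-\epsilon$.

Write $F=\alpha_0(\mb{c})+\sum_iu_i\alpha_i(\mb{c})$, and obtain $F_0$ by replacing each $\alpha_i$ with its least-squares affine approximation on $\mc{C}$. After subtracting $F_0$ from both $F$ and $F'$, we may assume that $F_0=0$. For each $\mb{u}$, the functions $F$ and $F'$ are then orthogonal on $\mc{C}$. With expectations over $\bC$ only,
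\begin{align*}
\E[F^2;\mc{C}]+\E[F'^2;\mc{C}]=\E[(F-F')^2;\mc{C}]\le\epsilon^2+2\E[F^2;\mc{C}\cap\mc{E}]+2\E[F'^2;\mc{E}].
\end{align*}
If $\mb{u}\in\mc{U}$, then \eqref{small} gives
\begin{align*}
2\E[F'^2;\mc{E}]\le6\sqrt\epsilon\,\E F'^2\le(1-3\sqrt\epsilon)\E F'^2\le\E[F'^2;\mc{C}],
\end{align*}
so both terms in $F'$ can be dropped. We now average over $\bU$ and apply \eqref{small} to $F(\mb{c},\cdot)$ for $\mb{c}\in\mc{C}$, with the events $\mc{E}$ and $\{\bU\notin\mc{U}\}$. This gives $\E[F^2;\mc{C}]\le\epsilon^2+9\sqrt\epsilon\,\E[F^2;\mc{C}]$, and $9\sqrt\epsilon\le1/2$.
\end{IEEEproof}

\subsection{Three Samples of the Posterior}

Let $\mb{f}(\mb{c})$ be the point with label $\mb{c}$. Given $\bY$, draw $\bC^1,\bC^2,\bC^3$ independently from the posterior, and let $\bX^i=\mb{f}(\bC^i)$. Call this joint law $\mathsf{P}$. Each $\bY-\bX^i$ is standard Gaussian. For fixed $N$, as $L\to\infty$ and $d\to0$, the following hold regardless of the labeling.
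\begin{itemize}
\item[(a)] For $j=2,3$, the law of $(\bC^1,\ldots,\bC^j,\bY)$ changes by $o(1)$ in TV if, given the labels, $\bY$ is redrawn as a Gaussian vector with mean $(\bX^1+\cdots+\bX^j)/j$ and independent coordinates of variance $1/j$.
\item[(b)] With probability $1-o(1)$, $\bY$ is such that every slab of width $1/4$ has posterior probability at most $1/8$.
\end{itemize}
To see (a), let $p$ be the density of $\bY$ and multiply the joint law by $(L^Np(\bY))^{j-1}$. By \eqref{flat}, this factor is bounded and tends to one in probability. The resulting density is proportional to $\prod_i\exp(-\|\mb{y}-\mb{x}^i\|^2/2)$, whose conditional law is the stated Gaussian one. For (b), the posterior law of $\bX-\mb{y}$ tends to the standard Gaussian law, uniformly over $\mb{y}\in[-L/2+\sqrt L,L/2-\sqrt L]^N$. The convergence is uniform over slabs, and $1/(4\sqrt{2\pi})<1/8$.

Suppose that the theorem is false. A diagonal choice then gives a sequence of labeled alphabets, possibly of varying dimension $N$, along which $\Lambda\to0$ and (a)--(b) hold. From now on, $\op$ and $\Op$ denote orders in probability along this sequence.

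Let $\mathsf{Q}$ be the law under which $\bY$ has the same distribution, but all bits of all three labels are independent given $\bY$, with their true posterior marginals. By \eqref{loss} and Pinsker's inequality, $\mathsf{P}$ and $\mathsf{Q}$ are $o(1)$ apart in TV. Statements in probability therefore hold under both or under neither, and
\begin{align}\label{ratio}
\ln P(\bC^1|\bY)-\sum_k\ln P(C^1_k|\bY)=\op(1).
\end{align}

\subsection{The Mapper Is Locally Affine}

Fix $j\in\{2,3\}$. Let $\mb{O}_j=\bC^1+\cdots+\bC^j$, with addition over the integers, and let $\mc{K}_j$ be the set of positions at which these $j$ labels do not all agree. Under $\mathsf{Q}$ and given $\mb{O}_j$, the ones in each position are assigned to the $j$ labels uniformly at random. The assignments are independent across positions and independent of $\bY$. In particular, the bits $C^1_k$ with $k\in\mc{K}_j$ are independent, with probabilities in $[1/3,2/3]$.

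Under $\mathsf{Q}$, the law of $\bY$ given the $j$ labels thus depends only on $\mb{O}_j$. By (a), it is on average within $o(1)$ in TV of a Gaussian law centered at their centroid. For each value of $\mb{O}_j$, let $\bar{\mb{x}}$ be the centroid for which this distance is smallest. Up to $o(1)$ in TV, we may then assume that $\bY=\bar{\mb{x}}+\bU$, where $\bU$ is zero-mean Gaussian with variance $1/j$ per coordinate and independent of the labels.

Let $\mb{g}=\mb{f}-\bar{\mb{x}}$ and $F(\mb{c},\mb{u})=\langle\mb{u},\mb{g}(\mb{c})\rangle-\|\mb{g}(\mb{c})\|^2/2$. This function differs from $\ln P(\mb{c}|\bar{\mb{x}}+\mb{u})$ by a function of $\mb{u}$, and the sum in \eqref{ratio} is affine in $\bC^1$. Hence Lemma~\ref{le:aff} applies given $\mb{O}_j$, with $\epsilon\to0$, except on an event of vanishing probability. Write $F_0=\langle\mb{u},\mb{g}_0(\mb{c})\rangle+\beta(\mb{c})$, where $\mb{g}_0$ and $\beta$ are affine in the bits of $\mc{K}_j$ and are determined by $\mb{O}_j$. Averaging $(F-F_0)^2$ over $\bU$ and using the symmetry between the labels, we obtain for $i\le j$
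\begin{align}\label{affine}
\|\mb{g}(\bC^i)-\mb{g}_0(\bC^i)\|=\op(1),\qquad\tfrac12\|\mb{g}(\bC^i)\|^2+\beta(\bC^i)=\op(1).
\end{align}
We denote the coefficient of $c_k$ in $\mb{g}_0$ by $\mb{v}_k$ when $j=2$ and by $\mb{w}_k$ when $j=3$.

\subsection{The Edges Are Nearly Orthogonal}

We work under $\mathsf{Q}$. A polynomial $V$ of degree at most two in independent bits with probabilities in $[1/3,2/3]$ satisfies $(\E V^4)^{1/4}\le3\sqrt3\,(\E V^2)^{1/2}$ \cite[Ch.~10]{ODonnell}. By the Paley--Zygmund inequality, $|V|$ is at least half its root mean square with a probability bounded below by an absolute constant. Thus, if $V$ is conditionally such a polynomial and $V=\op(s)$ or $V=\Op(s)$, then its conditional root mean square has the same order. We use this fact three times.

First, let $j=3$. Since $\mb{g}(\bC^1)=\bX^1-\bY+\bU$, we have $\|\mb{g}_0(\bC^1)\|^2=\Op(N)$. Its mean given $\mb{O}_3$ is at least $\frac29\sum_k\|\mb{w}_k\|^2$, so
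\begin{align}\label{w1}
\sum_{k\in\mc{K}_3}\|\mb{w}_k\|^2=\Op(N).
\end{align}
Second, \eqref{affine} now gives $\frac12\|\mb{g}_0(\bC^1)\|^2+\beta(\bC^1)=\op(\sqrt N)$. In terms of the centered bits $\xi_k$, the part of degree two of this polynomial is $\sum_{k<l}\langle\mb{w}_k,\mb{w}_l\rangle\xi_k\xi_l$, and it is orthogonal to the rest. Hence
\begin{align}\label{w2}
\sum_{k\ne l}\langle\mb{w}_k,\mb{w}_l\rangle^2=\op(N).
\end{align}
Third, by \eqref{affine}, $\bX^1-\bX^2$ is within $\op(1)$ of both $\sum_{k\in\mc{K}_2}(C^1_k-C^2_k)\mb{v}_k$ and $\sum_{k\in\mc{K}_2}(C^1_k-C^2_k)\mb{w}_k$. Given $\mb{O}_2$ and $\bC^3$, the vectors are fixed and the signs are independent and uniform. Applying the fact to the squared distance between the two sums gives
\begin{align}\label{w3}
\sum_{k\in\mc{K}_2}\|\mb{v}_k-\mb{w}_k\|^2=\op(1).
\end{align}

\subsection{The Contradiction}

Since the labels are binary, each $k\in\mc{K}_2$ has an index $i(k)\in\{1,2\}$ with $C_k^{i(k)}=C_k^3$. By \eqref{affine}, for $i=i(k)$,
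\begin{align*}
\langle\mb{v}_k,\bX^3-\bX^i\rangle=\sum_{l\ne k}(C^3_l-C^i_l)\langle\mb{w}_k,\mb{w}_l\rangle+\langle\mb{w}_k,\mb{e}_i\rangle+\langle\mb{v}_k-\mb{w}_k,\bX^3-\bX^i\rangle,
\end{align*}
where $\|\mb{e}_1\|$ and $\|\mb{e}_2\|$ are $\op(1)$. We square each of the three terms and sum over $k$ and over both values of $i$. Given $\mb{O}_3$, the differences $C^3_l-C^i_l$ are independent, have zero mean, and are bounded by one. The first sum, even when extended to all $k\in\mc{K}_3$, is therefore $\op(N)$ by \eqref{w2}. The other two are $\op(N)$ by \eqref{w1}, \eqref{w3}, and the Cauchy--Schwarz inequality. Thus
\begin{align}\label{slabs}
\sum_{k\in\mc{K}_2}\min_{i=1,2}\langle\mb{v}_k,\bX^3-\bX^i\rangle^2=\op(N).
\end{align}

We return to $\mathsf{P}$. Given $(\bY,\bC^1,\bC^2)$, the vectors $\mb{v}_k$ are fixed and $\bX^3$ has the posterior law. When $\bY$ is as in (b), the $k$th term of \eqref{slabs} is smaller than $\|\mb{v}_k\|^2/64$ with probability at most $1/4$. By Markov's inequality, the sum is then at least $\sum_k\|\mb{v}_k\|^2/128$ with probability at least $1/2$. It follows that $\sum_k\|\mb{v}_k\|^2=\op(N)$. Since $\bX^1-\bX^2$ is within $\op(1)$ of a randomly signed sum of the $\mb{v}_k$, we get $\|\bX^1-\bX^2\|^2=\op(N)$.

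Consequently, $\|\bY-\bX^1\|^2/N$ and $\|\bY-(\bX^1+\bX^2)/2\|^2/N$ differ by $\op(1)$. The first has the law $\chi^2_N/N$. By (a), the second is within $o(1)$ in TV of $\chi^2_N/(2N)$. These laws have means $1$ and $1/2$ and uniformly bounded variances, which is a contradiction.

\section{Proof of Theorem~\ref{th:all}}\label{app:all}

In this appendix, implied constants depend only on $N$ and $\kappa$. Since $\Lambda\le\ICM$, we may assume that $\ICM$ is large. Let $v$ be the largest integer with $2^{2Nv^9}\le\ICM/2$. It suffices to obtain a loss of $O(1/v)$ per symbol.

\subsection{Nested Grids}

Choose an integer $J>v$ such that $2^J$ is at least $4N$ times the diameter of $\XX$. Consider the nested cubic grids with sides $2^j$, $-v\le j\le J$, all translated by one vector that is uniform on $[0,2^J)^N$. Let $Q_j$ be the cube of side $2^j$ that contains $\bX$, and let $p_j$ be the probability that $\bY\HH^{-1}\notin Q_j$. The average of $p_j$ over the translation is at most
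\begin{align*}
\E\min\bigl\{1,\sqrt N\,2^{-j}\|\mb{Z}\HH^{-1}\|\bigr\}\le N^{1/4}\kappa\,2^{-j/2}.
\end{align*}
The coarsest grid splits $\XX$ with probability at most $1/4$. Applying Markov's inequality to $\sum_{j\ge0}2^{j/4}p_j$, we can fix a translation for which $Q_J$ is constant and $p_j=O(2^{-j/4})$ for all $j\ge0$. By \eqref{fine},
\begin{align}\label{finest}
I(Q_{-v};\bY)\ge\ICM-O(4^{-v}).
\end{align}

\subsection{Reliable and Uncertain Bits}

For $v\le j<J$, let $\mb{D}_j\in\{0,1\}^N$ be the position of $Q_j$ within $Q_{j+1}$, and let $\ell_j=\lceil2^{j/6}\rceil$. Let $\mb{F}\in\{0,1\}^{2vN}$ be the position of $Q_{-v}$ within $Q_v$. Take $\ell$ to be a common multiple of $v^8$ and all the $\ell_j$.

At each level $j$, split the $\ell$ symbols into groups of $\ell_j$ and apply Lemma~\ref{le:ext} to $(\mb{D}_j,Q_{j+1})$ in each group. Collect the outputs of all levels in $\bV$. Likewise, split the symbols into groups of $v^8$ and apply the lemma to $(\mb{F},Q_v)$. This gives vectors $\bW_1,\bW_2,\ldots$, each of $r\le2Nv^9$ bits. Every application uses its own randomness.

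All these bits are jointly uniform. Indeed, given the cubes $Q_{j+1}$ of all symbols and the randomness of the coarser levels, the coarser outputs are fixed, while those of level $j$ are independent and uniform. The same holds for the $\bW_i$ given the cubes $Q_v$.

By Lemma~\ref{le:ext} and the chain rule, $\bV$ has at least $\ell[H(Q_v)-O(2^{-v/24})]$ bits. The total number $t$ of bits satisfies
\begin{align}\label{count}
\ell\bigl[H(Q_{-v})-O(1/v)\bigr]\le t\le\ell H(Q_{-v})\le\ell m.
\end{align}

The receiver can estimate a bit of level $j$ by reading the $\mb{D}_j$ of its group from $\bY\HH^{-1}$ and multiplying by the matrix of Lemma~\ref{le:ext}. The error probability is at most $2\ell_j^{-1/2}+\ell_jp_j=O(2^{-j/12})$. Each level has at most $\ell N$ bits, so Fano's inequality and \eqref{h2} give
\begin{align}\label{rel}
\Sigma(\bV)=\ell\cdot O(2^{-v/24}).
\end{align}
Fano's inequality also bounds the entropy of each $\bW_i$ given all channel outputs by
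\begin{align}\label{soft}
v^8H(\mb{F}|\bY)+1+2rv^{-4}=v^8\bigl[H(\mb{F}|\bY)+O(v^{-3})\bigr].
\end{align}

\subsection{Hosting}

By \eqref{finest}, $H(Q_v)\ge H(Q_{-v})-2vN\ge\ICM-O(v)$. For large $\ICM$, the vector $\bV$ therefore has at least $\ell\ICM/2\ge\ell2^r$ bits. We give each $\bW_i$ its own $2^r-1$ hosts in $\bV$ and apply the Hamming map to each in turn. The result $\bC$ is uniform on $\{0,1\}^t$. By Corollary~\ref{co:ham}, \eqref{rel}, and \eqref{soft},
\begin{align*}
\Sigma(\bC)/\ell\le H(\mb{F}|\bY)+O(v^{-3})+v^{-8}\log\e+O(v^92^{-v/24})\le H(Q_{-v}|\bY)+O(1/v).
\end{align*}
Lemma~\ref{le:birk} and \eqref{count} now give a labeling of $\XX^{\otimes\ell}$ whose BICM capacity is at least $\ell[I(Q_{-v};\bY)-O(1/v)]$. Together with \eqref{finest}, this proves the theorem.

\section{Proof of Theorem~\ref{th:fast}}\label{app:fast}

The pattern used here rests on the classical connection between discrete Gaussian distributions and sums of independent bits \cite{Kemp}.

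Let $n=2^w$ be the largest power of two not exceeding $\mu/8$, and let $b=3n$. Choose the integer $a$ such that $\delta\triangleq L2^{-a-w}$ lies in $(n^{-1/3}/2,\,n^{-1/3}]$. For large $\mu$, we have $b\le a\le\log L$, $a+b\le m$, and $L\ge4^b$.

\subsection{The Pattern for One Symbol}

The first $a$ BRGC bits identify a segment of length $n\delta$, which we divide into $n$ cells of length $\delta$. Let $\varphi:\mathbb{R}\to[0,n\delta]$ be a 1-Lipschitz triangular wave that maps every segment isometrically onto $[0,n\delta]$. Let $\bar X$ be the midpoint of the cell containing $X$, and define
\begin{align*}
k\triangleq n-\tfrac12+\varphi(\bar X)/\delta,\qquad\theta\triangleq n-\tfrac12+\varphi(Y)/\delta.
\end{align*}
Then $k$ is uniform on $\{n,\ldots,2n-1\}$ and independent of the first $a$ bits. Moreover,
\begin{align}\label{mse}
\delta^2\E(k-\theta)^2\le\E(Y-\bar X)^2\le1+\delta^2/4.
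\end{align}

Let $q=\e^{-\delta^2}$. For $\mb{a}\in\{0,1\}^b$ of Hamming weight $|\mb{a}|=l$, let $s(\mb{a})=\sum_{j=1}^bja_j-l(l+1)/2$. The $q$-binomial theorem \cite[Ch.~3]{Andrews} states that
\begin{align*}
\beta_l\triangleq\sum_{|\mb{a}|=l}q^{s(\mb{a})}=\prod_{i=1}^l\frac{1-q^{b-l+i}}{1-q^i}.
\end{align*}
Hence $\beta_l\le\Pi\triangleq\prod_{i\ge1}(1-q^i)^{-1}$ for all $l$. For $n\le l<2n$,
\begin{align}\label{beta}
\beta_l/\Pi\ge1-\frac{2q^{n+1}}{1-q}\ge1-2\delta^{-2}\e^{-n\delta^2}=1-O(\delta^2).
\end{align}
Given $k$, we draw $\bA$ among the vectors of weight $k$, with probabilities $q^{s(\mb{a})}/\beta_k$. Then
\begin{align}\label{HA}
H(\bA)=w+\E\log\beta_k-\E\log q^{s(\bA)}.
\end{align}

To bound $\Sigma(\bA)$, consider the product distribution
\begin{align*}
\pi_\theta(\mb{a})\propto\prod_{j=1}^bq^{(j-1/2-\theta)a_j}\propto q^{s(\mb{a})+(|\mb{a}|-\theta)^2/2}.
\end{align*}
By Poisson summation, the sum of the last expression over $\mb{a}$ is at most
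\begin{align*}
\Pi\sum_{l\in\mathbb{Z}}\e^{-\delta^2(l-\theta)^2/2}\le\Pi\,\frac{\sqrt{2\pi}}{\delta}\bigl(1+3\e^{-2\pi^2/\delta^2}\bigr).
\end{align*}
Since $\theta$ is a function of $Y$, we have $\Sigma(\bA)\le-\E\log\pi_\theta(\bA)$. Using \eqref{mse}--\eqref{HA} and $2^{a+w}\delta=L$, we find
\begin{align}\label{pattern}
a+H(\bA)-\Sigma(\bA)\ge\log\frac{L}{\sqrt{2\pi\e}}-O(\delta^2).
\end{align}

\subsection{The Labeling}

Take $N=b^8$ symbols, and apply Lemma~\ref{le:ext} to their patterns with a constant $Q$. This gives $\TT$ and $\bW$ with
\begin{align*}
N\bigl[H(\bA)-O(1/b)\bigr]\le r\le Nb,\qquad\epsilon\le2b^{-4}.
\end{align*}
Let $\bB$ consist of the first $b$ BRGC bits of all symbols, and let $\bS$ consist of bits $b+1,\ldots,a$. These bits are uniform and independent of $(\bA^N,\bW)$. By Lemma~\ref{le:bits},
\begin{align*}
\Sigma(\bB)\le10N2^b/L\le10N2^{-b},\qquad\Sigma(\bS)\le10N2^a/L=\frac{10N}{n\delta}.
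\end{align*}
Lemma~\ref{le:host} gives a uniform vector $\bC$ of $Na+r\le Nm$ bits with
\begin{align*}
\Sigma(\bC)/N\le\Sigma(\bA)+10(b^9+1)2^{-b}+\frac{10}{n\delta}+\frac{3}{b}=\Sigma(\bA)+O(n^{-2/3}).
\end{align*}
By Lemma~\ref{le:birk} and \eqref{pattern}, some labeling has a BICM capacity of at least $\log(L/\sqrt{2\pi\e})-O(n^{-2/3})$ per dimension. Since $n>\mu/16$, the upper bound in Lemma~\ref{le:cm} proves the first statement.

At a fixed code rate $R$, $\mu$ is proportional to $m$ near $L^{\mathrm{CM}}$. By Lemma~\ref{le:cm}, multiplying $L^{\mathrm{CM}}$ by $2^{O(m^{-2/3})}$ then compensates for the loss, which proves the second statement.

\end{document}
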